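\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\NN}{\mathbb N_0}
\newcommand{\one}{\mathbf 1}
\newcommand{\cE}{\mathcal E}

\title[Gap probabilities of chiral non-Hermitian matrices]{Gap probabilities of chiral non-Hermitian Gaussian matrices through the multi-critical point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the complex Gaussian chiral non-Hermitian ensemble with sizes $n,v$ and arbitrary non-Hermiticity parameter $\tau\in(0,1)$. Its eigenvalue moduli are shown to be independent given a random set of indices, and this set is the Meixner ensemble of geometric last passage percolation. We deduce the logarithm of the probability that a disc about the origin contains no nonzero eigenvalue, up to an error $C(k+1)\log(k+2)$, where $k$ measures the size of the disc and $C$ is absolute. For fixed $\tau$ and convergent $v/n$, this gives the upper tail large deviations of the smallest modulus. When $v/n$ has a positive finite limit and $\tau$ approaches the value at which the spectrum splits, we find the limit law of the smallest modulus and its upper tail moderate deviations on every intermediate scale. These are governed by an explicit function with three phase transitions. The same function gives the probability that a large disc crossing the boundary of the Ginibre edge process is empty.
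\end{abstract}

\maketitle

{\bf AMS Classification Subjects 2020:} 60F10, 60B20, 15B52

\section{Introduction}

The probability that a region contains no eigenvalue is one of the oldest statistics of non-Hermitian random matrix theory \cite{GHS,For}. In chiral models the natural region is a disc about the origin, because the smallest eigenvalue modulus is the spectral gap of the Dirac matrix.

Let $n\ge1$ and $v\ge0$ be integers. Let $P,Q$ be independent $(n+v)\times n$ matrices whose entries have independent centered Gaussian real and imaginary parts of variance $1/(4n)$. For $0\le\tau<1$, Osborn's model \cite{Osborn} of quantum chromodynamics with a chemical potential is
$$
\mathcal D=\begin{pmatrix}0&\Phi\\ \Psi^*&0\end{pmatrix},\qquad
\Phi=\sqrt{1+\tau}\,P+\sqrt{1-\tau}\,Q,\quad \Psi=\sqrt{1+\tau}\,P-\sqrt{1-\tau}\,Q .
$$
The nonzero eigenvalues of $\mathcal D$ are $\pm\zeta_1,\dots,\pm\zeta_n$. By \cite{Osborn}, the points $z_j=n\zeta_j^2/(1-\tau^2)$ have a density on $\mathbb C^n$ proportional to
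\begin{equation}\label{density}
\prod_{i<j}|z_i-z_j|^2\prod_{j=1}^n|z_j|^vK_v(2|z_j|)\,e^{2\tau\operatorname{Re}z_j},
\end{equation}
where $K_v$ is the modified Bessel function of the second kind. Throughout,
$$
\alpha=\frac vn,\qquad \gamma=1+\alpha,\qquad \tau_c=\gamma^{-1/2},\qquad X_{(1)}=\gamma^{-1/2}\min_{1\le j\le n}|\zeta_j|^2 .
$$
Akemann, Byun and Kang \cite{ABK} found the limiting spectrum. For $\alpha>0$ it is connected when $\tau<\tau_c$, and it splits at the origin when $\tau$ passes the multi-critical value $\tau_c$. Local bulk and edge limits are studied in \cite{AB,BN}.

When $\tau=0$ the density is rotation invariant, and Kostlan's argument \cite{Kostlan} makes the moduli independent. Chang, Jiang and Qi \cite{CJQ} used this to obtain a Gumbel law for the spectral radius. Ma and Wang \cite{MW}, whose paper is our starting point, used it to find large and moderate deviations of the largest and smallest moduli. The rightmost eigenvalue at $\tau=0$ is treated in \cite{MM}. For $\tau>0$ the independence is lost, and the gap probability is a Fredholm determinant \cite{APS}. The opening of the gap at $\tau_c$ cannot be seen from $\tau=0$.

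For planar Coulomb gases, Adhikari and Reddy \cite{AR} and Charlier \cite{Cha} express the leading order of a hole probability through balayage. They require the boundary of the hole to lie in the limiting spectrum. Otherwise the spectrum itself moves, and one faces a free boundary problem. Very recently this problem was solved for straight walls and (elliptic) Ginibre matrices \cite{H1,H2,H3}; see \cite{H2} for transitions of order $7/2$ and \cite{H3} for a reduction to one dimension. Our wall is a circle, and at $\tau=\tau_c$ it crosses the boundary of the spectrum however small its radius is.

We determine the upper tail of $X_{(1)}$ for general $\tau$. The first step is an exact identity. For a finite set $B\subset\NN=\{0,1,\dots\}$, write $\Delta(B)=\prod_{\ell<m\text{ in }B}(m-\ell)$. The symbols $\Gamma_y,\Gamma'_y$ denote independent gamma variables of shape $y$ and scale one.

\begin{thm}\label{identity}
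Let $n\ge1$, $v\ge0$ and $0<\tau<1$. Let $\mathcal L$ be a random $n$-element subset of $\NN$, independent of the gamma variables, with
\begin{equation}\label{meixner}
\PP(\mathcal L=B)\ \propto\ \Delta(B)^2\prod_{\ell\in B}\binom{\ell+v}{\ell}\tau^{2\ell}.
\end{equation}
Then the sets $\{|z_j|^2:1\le j\le n\}$ and $\{\Gamma_{\ell+1}\Gamma'_{\ell+v+1}:\ell\in\mathcal L\}$ have the same law.
\end{thm}

The law \eqref{meixner} is the Meixner ensemble. By Johansson \cite{Joh}, it encodes the Robinson--Schensted--Knuth shape of an $(n+v)\times n$ array of independent geometric variables with parameter $\tau^2$, and $\max\mathcal L-n+1$ is the last passage time. As $\tau\to0$, the set $\mathcal L$ freezes at $\{0,\dots,n-1\}$ and we recover the independence used in \cite{CJQ,MW}. The expansion behind Theorem \ref{identity} is of the kind used by Orlov and Shiota \cite{OS} for partition functions of normal matrix models.

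\subsection{Large deviation probabilities for $\min_{1\le j\le n}|\zeta_j|^2$}
Given $x>0$, define $\rho,\kappa,k>0$ by
\begin{equation}\label{kappa}
\rho=\frac{\sqrt\gamma\,x}{1-\tau^2},\qquad \kappa(\kappa+\alpha)=\rho^2,\qquad k=n\kappa .
\end{equation}
Let $\mathcal M$ be the set of compactly supported probability densities on $[0,\infty)$ bounded by $1$. Put $f_0=0$ and
$$
V(y)=\int_0^y\log\frac{t}{\tau^2(t+\alpha)}\,dt,\qquad
f_\kappa(y)=\int_{y\wedge\kappa}^{\kappa}\log\frac{\kappa(\kappa+\alpha)}{t(t+\alpha)}\,dt,
$$
$$
\cE_\kappa(\nu)=\iint\log\frac1{|y-t|}\,\nu(y)\nu(t)\,dy\,dt+\int(V+f_\kappa)\nu,\qquad
J_{\tau,\alpha}(x)=\min_{\mathcal M}\cE_\kappa-\min_{\mathcal M}\cE_0 .
$$

\begin{thm}\label{main}
There is an absolute constant $C$ such that, for all $n\ge1$, $v\ge0$, $0<\tau<1$ and $x>0$,
\begin{equation}\label{uniform}
\Big|\log\PP(X_{(1)}\ge x)+n^2J_{\tau,\alpha}(x)\Big|\le C(k+1)\log(k+2).
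\end{equation}
In particular, if $\tau$ and $x$ are fixed and $v/n\to\alpha_*\in[0,\infty)$, then
$$\lim_{n\to\infty}\frac1{n^2}\log\PP(X_{(1)}\ge x)=-J_{\tau,\alpha_*}(x).$$
\end{thm}

The estimate determines the leading order whenever $n^2J_{\tau,\alpha}(x)$ is much larger than its right side. That side depends only on $k$, whereas global large deviation estimates for log-gases have errors that grow with the total number $n$ of particles.

The variational problem can be solved. For $\kappa\ge0$ let
$$
r(y)=\sqrt{(y\vee\kappa)\big((y\vee\kappa)+\alpha\big)},\qquad \varphi(y)=\log\frac{y}{\tau\,r(y)} .
$$
For $p,q>0$ put $a=(p-q)^2$, $b=(p+q)^2$ and $T(y)=\sqrt{(y-a)/(b-y)}$. We write $\langle\cdot\rangle$ for the average over $\theta\in[0,\pi]$, functions of $y$ being evaluated at $y(\theta)=p^2+q^2+2pq\cos\theta$.

\begin{thm}\label{explicit}
Let $0<\tau<1$ and $0\le\alpha<\infty$.
\begin{enumerate}
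\item For each $\kappa\ge0$ the equations
\begin{equation}\label{pq}
\log\big(q\,(p\vee q)\big)=\log\tau+\langle\log r\rangle,\qquad
p^2+(p\wedge q)^2=1+2pq\,\langle\cos\theta\,\log r\rangle
\end{equation}
have a unique solution $p,q>0$. The minimizer $\nu_\kappa$ of $\cE_\kappa$ equals $\one_{p>q}$ on $[0,a)$, vanishes on $(b,\infty)$, and on $(a,b)$ is
\begin{equation}\label{nu}
\nu_\kappa(y)=\frac1{\pi^2}\int_a^b\varphi'(t)\log\left|\frac{T(t)+T(y)}{T(t)-T(y)}\right|dt+\one_{p>q}\,\frac2\pi\arctan\frac{\sqrt{a/b}}{T(y)} .
\end{equation}
Moreover,
\begin{equation}\label{Jint}
J_{\tau,\alpha}(x)=\int_0^\kappa\Big(\frac1t+\frac1{t+\alpha}\Big)\int_0^t(t-y)\,\nu_t(y)\,dy\,dt .
\end{equation}
\item Let $x_0=|\tau-\tau_c|(\sqrt\gamma-\tau)$. Then $J_{\tau,\alpha}(x)>0$ for $x>x_0$. For $0<x\le x_0$,
$$
J_{\tau,\alpha}(x)=\one_{\tau<\tau_c}\Big(\frac{\alpha^2}2\log\Big(1+\frac\kappa\alpha\Big)+\frac{\kappa(\kappa-\alpha)}2\Big),
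$$
where the logarithmic term is read as $0$ if $\alpha=0$.
\item Let $t=\tau\rho$. Suppose that $t\le\frac12$ and $\kappa\ge1+2t$, or that $t>\frac12$ and $\kappa\ge(\sqrt t+2^{-1/2})^2$; the latter holds for all large $x$. Then
$$
J_{\tau,\alpha}(x)=\int_0^1f_\kappa-\gamma\log(1-\tau^2)-F(t),\qquad
F(t)=\begin{cases}t^2,&t\le\frac12,\\ 2t-\frac12\log(2t)-\frac34,&t>\frac12.\end{cases}
$$
\end{enumerate}
\end{thm}

\begin{rmk}
At $\tau=0$, the formulas in (2) and (3) become the two branches of the rate function in \cite[Theorem 2]{MW}. For $\tau>0$ an intermediate range opens between them. The function $F$ is the Gross--Witten--Wadia free energy \cite{GW,Wadia}, which has a third order transition at $t=1/2$.
\end{rmk}

\subsection{Moderate deviation probabilities at the multi-critical point}
We measure the distance to criticality by
$$\sigma_n=\frac{\tau\sqrt{n+v}-\sqrt n}{\sqrt{1-\tau^2}} .$$
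Define an increasing homeomorphism of $\mathbb R$ by
$$
\Lambda(m)=m-\frac2\pi\Big(\sqrt{1-m^2}-|m|\arccos|m|\Big)\quad(|m|\le1),\qquad \Lambda(m)=m\quad(|m|>1).
$$
Let $\lambda$ be its inverse, and set
\begin{equation}\label{Theta}
\Theta(s)=2\int_s^\infty(t-s)\big(\lambda(t)^2-t^2\big)\,dt .
\end{equation}
We shall see that $\Theta=1/4$ on $(-\infty,-1]$ and $\Theta=0$ on $[1,\infty)$, which also defines $\Theta(\pm\infty)$.

The Ginibre edge process is the determinantal process on $\mathbb C$ with kernel
$$
\frac1{2\pi}\,e^{z\bar w-|z|^2/2-|w|^2/2}\operatorname{erfc}\Big(\frac{z+\bar w}{\sqrt2}\Big).
$$
It fills the left half-plane with density $1/\pi$. It is the edge limit of the complex Ginibre ensemble \cite{FH} and, under regularity assumptions, of random normal matrices \cite{HW} and of complex matrices with i.i.d.\ entries \cite{CES}. For $\sigma\in\mathbb R$, let $H(\sigma,R)$ be the probability that it has no point in $\{|z-\sigma|<R\}$.

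\begin{thm}\label{critical}
Suppose that $v/n\to\alpha_*\in(0,\infty)$. Let $\tau\in(0,1)$ and $x>0$ depend on $n$.
\begin{enumerate}
\item If $k\to\infty$, $k/n\to0$ and $\sigma_n/\sqrt k\to s\in[-\infty,\infty]$, then
$$\lim_{n\to\infty}\frac1{k^2}\log\PP(X_{(1)}\ge x)=-\Theta(s).$$
\item If $\sigma_n\to\sigma\in\mathbb R$, then for every $R>0$,
$$\lim_{n\to\infty}\PP\Big((\gamma/\alpha)^{3/2}\sqrt n\,X_{(1)}\ge R\Big)=H(\sigma,R).$$
\end{enumerate}
\end{thm}

For example, take $\tau=\tau_c$ and any sequence $x\to0$ with $\sqrt n\,x\to\infty$. Then
$$\log\PP(X_{(1)}\ge x)\sim-\Theta(0)\,(\gamma/\alpha)^6\,n^2x^4,$$
where, with $u_*=2.798\ldots$ the root of $u-\arctan u=\pi/2$,
\begin{equation}\label{constant}
\Theta(0)=\frac{u_*^6}{4\pi^2(1+u_*^2)^2}-\frac1{16}\approx0.0935 .
\end{equation}
By part (2), this range of $x$ reaches down to the scale of the fluctuations. The corresponding result at $\tau=0$, \cite[Theorem 4(3)]{MW}, assumes $x\gg(\log n/n)^{1/4}$.

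Since \eqref{uniform} is uniform in $n$, it passes to the limiting process.

\begin{thm}\label{edge}
With the constant $C$ of Theorem \ref{main}, for all $\sigma\in\mathbb R$ and $R>0$,
$$\big|\log H(\sigma,R)+R^4\,\Theta(\sigma/R)\big|\le C(R^2+1)\log(R^2+2).$$
\end{thm}

\begin{rmk}\label{transitions}
The function $\Theta$ is real analytic except at three points. At $s=\pm1$ the disc is tangent to the boundary, and with $c=64\sqrt2/(105\pi)$,
$$\Theta(s)\sim c\,(1-s)^{7/2}\quad(s\uparrow1),\qquad \tfrac14-\Theta(s)\sim c\,(1+s)^{7/2}\quad(s\downarrow-1).$$
At $s=-2/\pi$ the third derivative of $\Theta$ jumps by $2\pi$.
\end{rmk}

\begin{rmk}
As $\sigma\to-\infty$, $H(\sigma,R)$ tends to the bulk Ginibre hole probability, whose logarithm is $-R^4/4-R^2\log R+O(R^2)$ by \cite{For}. Hence the order of the uniform error in Theorems \ref{main} and \ref{edge} cannot be improved. We know of no earlier evaluation of the leading term of $\log H(\sigma,R)$ for $|\sigma|<R$.
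\end{rmk}

Section 2 contains the proof of Theorem \ref{identity} and three lemmas. Theorems \ref{main} and \ref{explicit} are proved in Section 3, and Theorems \ref{critical} and \ref{edge} in Section 4. The appendix verifies the formula for the minimizer.

\section{Preliminaries}

In Sections 2 and 3, the constants $c$, $C$ and those implied by $O(\cdot)$ are absolute. We attach to $\ell\in\NN$ the cell $[\ell,\ell+1)$, and write $\bar h(\ell)=\int_\ell^{\ell+1}h$. For $B\subset\NN$, the indicator of the union of its cells is $\one_B$. For bounded, compactly supported real functions $\mu,\nu$, put
$$
U^\mu(z)=\int\log\frac1{|z-t|}\,\mu(t)\,dt,\qquad D(\mu,\nu)=\int U^\mu\nu,\qquad D(\mu)=D(\mu,\mu).
$$
The potential $U^\mu$ is continuous on $\mathbb C$. If $\int\mu=0$, then $D(\mu)\ge0$, with equality only for $\mu=0$; see \cite[Lemma I.1.8]{ST}.

\begin{proof}[\bf Proof of Theorem \ref{identity}]
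The coefficient of $z^\ell$ in $z^ie^{\tau z}$ is $\tau^{\ell-i}\ell(\ell-1)\cdots(\ell-i+1)/\ell!$. The Cauchy--Binet formula, applied to $\det(z_j^ie^{\tau z_j})_{0\le i<n,\,1\le j\le n}$, therefore gives
$$
\prod_{i<j}(z_j-z_i)\prod_je^{\tau z_j}=\tau^{-n(n-1)/2}\sum_{|B|=n}\Delta(B)\prod_{\ell\in B}\frac{\tau^\ell}{\ell!}\ \det\big(z_j^\ell\big)_{\ell\in B,\,j\le n},
$$
locally uniformly. Take the squared modulus and average over the arguments of $z_1,\dots,z_n$. Distinct monomials are orthogonal, so the cross terms vanish and each squared determinant becomes a permanent. Thus $s_j=|z_j|^2$ have a joint density proportional to
$$
\sum_{|B|=n}\Delta(B)^2\prod_{\ell\in B}\frac{\tau^{2\ell}}{(\ell!)^2}\ \operatorname{per}\Big(s_j^{\ell+v/2}K_v(2\sqrt{s_j})\Big)_{\ell\in B,\,j\le n}.
$$
The density of $\Gamma_{\ell+1}\Gamma'_{\ell+v+1}$ is $2s^{\ell+v/2}K_v(2\sqrt s)/(\ell!\,(\ell+v)!)$. A permanent of $n$ probability densities is $n!$ times the density of independent variables listed in uniformly random order. Normalizing each row gives the weights \eqref{meixner}.
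\end{proof}

The event $X_{(1)}\ge x$ says that $\min|z_j|^2\ge n^2\rho^2=k(k+v)$. Hence
\begin{equation}\label{product}
\PP(X_{(1)}\ge x)=\EE\prod_{\ell\in\mathcal L}\pi_\ell,\qquad \pi_\ell=\PP\big(\Gamma_{\ell+1}\Gamma'_{\ell+v+1}\ge k(k+v)\big).
\end{equation}
We compare $\pi_\ell$ with the function
$$f(y)=nf_\kappa(y/n)=\int_{y\wedge k}^k\log\frac{k(k+v)}{t(t+v)}\,dt .$$
It satisfies $|f'(y)|\le2\log_+(k/y)$ and $0\le f\le2k$.

\begin{lem}\label{gamma}
For every $\ell\ge0$ we have $|\log\pi_\ell+\bar f(\ell)|\le C\log(k+2)$. For $\ell\ge k+2$ we have $1-\pi_\ell\le k^2/(\ell-1)^2$.
\end{lem}

\begin{proof}
Put $y=\ell+1$. By the bound on $f'$, we may replace $\bar f(\ell)$ by $f(y)$. Suppose $y\le k$. Markov's inequality with exponent $k-y$, together with $(\log\Gamma)'(t)\le\log t$, gives
$$\pi_\ell\le\frac{\Gamma(k)\,\Gamma(k+v)}{\Gamma(y)\,\Gamma(y+v)}\,\big(k(k+v)\big)^{y-k}\le e^{-f(y)} .$$
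In the other direction, a change of scale shows that
$$
\PP(\Gamma_y\ge k)=\exp\Big(-\int_y^k\log\frac kt\,dt\Big)\,\EE\big[e^{-(k-y)(\Gamma_y-y)/y};\,\Gamma_y\ge y\big].
$$
The density of $\Gamma_y$ is at least $c/\sqrt y$ on $[y,y+\sqrt y]$, so the expectation is at least $c/(1+k-y)$. Applying this also to $(y+v,k+v)$, we get $\pi_\ell\ge c(1+k)^{-2}e^{-f(y)}$.

If $y>k$, then $f(y)=0$ and $\pi_\ell\ge\PP(\Gamma_y\ge y)\,\PP(\Gamma_{y+v}\ge y+v)\ge c$. The last assertion is Markov's inequality with $\EE\,\Gamma_y^{-2}=1/((y-1)(y-2))$.
\end{proof}

Equilibrium problems with an upper constraint go back to Rakhmanov \cite{Rak} and Dragnev and Saff \cite{DS}. The next lemma, proved in the appendix, solves ours.

\begin{lem}\label{equilibrium}
The system \eqref{pq} has a solution, which for fixed $\tau$ can be taken locally bounded in $(\alpha,\kappa)\in[0,\infty)^2$. For any solution, the function $\nu_\kappa$ of Theorem \ref{explicit}(1) belongs to $\mathcal M$, and $0<\nu_\kappa<1$ on $(a,b)$. For a suitable constant, the function $\eta=V+f_\kappa+2U^{\nu_\kappa}-\mathrm{const}$ vanishes on $[a,b]$. Elsewhere on $[0,\infty)$ it is nonnegative where $\nu_\kappa=0$ and nonpositive where $\nu_\kappa=1$. Finally,
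\begin{equation}\label{moment}
\int y\,\nu_\kappa(y)\,dy=p^2+q^2-\frac{p^4+(p\wedge q)^4}2-2p^2q^2\langle\cos2\theta\,\log r\rangle .
\end{equation}
\end{lem}

For $\nu\in\mathcal M$ it follows that
\begin{equation}\label{convex}
\cE_\kappa(\nu)-\cE_\kappa(\nu_\kappa)=D(\nu-\nu_\kappa)+\int\eta\,(\nu-\nu_\kappa)\ge D(\nu-\nu_\kappa).
\end{equation}
So $\nu_\kappa$ is the unique minimizer. It determines $a$, $b$ and the sign of $p-q$, and therefore the solution of \eqref{pq} is unique.

The last lemma is a form of the monotonicity of determinantal measures; compare \cite{Lyons}. Let $\omega_0\ge\omega_1>0$ be weights on $\NN$, with all moments finite, which agree outside a finite set $I$. Put
$$W_i(B)=\Delta(B)^2\prod_{\ell\in B}\omega_i(\ell),\qquad Z_i=\sum_{|B|=n}W_i(B).$$

\begin{lem}\label{monotone}
\begin{enumerate}
\item If $S\cap I=\emptyset$ and $|S|\le m\le n$, then $Z_1/Z_0\le\sum W_1(B)/\sum W_0(B)$, with both sums over $B\supset S$, $|B|=m$.
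\item If $S\supset I$ is finite and $|S|\ge m\ge n$, then $Z_0/Z_1\le\sum W_0(B)/\sum W_1(B)$, with both sums over $B\subset S$, $|B|=m$.
\end{enumerate}
\end{lem}

\begin{proof}
Consider the quadratic forms $\mathcal Q_i(h)=\sum_\ell h(\ell)^2\omega_i(\ell)$ on real polynomials. By Cauchy--Binet, $Z_1/Z_0$ is the product of the eigenvalues of $\mathcal Q_1$ relative to $\mathcal Q_0$ on polynomials of degree less than $n$. On any finite-dimensional space these eigenvalues lie in $(0,1]$. By the min-max principle, their product can only increase on passing to a subspace.

For (1), take the subspace of polynomials of degree less than $m$ that vanish on $S$. Apply Cauchy--Binet again and use $W_0(S)=W_1(S)$.

For (2), first enlarge the space to degrees less than $m$. Then delete the sites outside $S$. This subtracts the same nonnegative form from $\mathcal Q_0$ and $\mathcal Q_1$, so it does not increase the quotient $\mathcal Q_1/\mathcal Q_0\le1$. Hence it increases no eigenvalue.
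\end{proof}

\section{When the parameters are arbitrary}

We return to the scale of the lattice. Let $L=\lceil2k\rceil+2$, so that $0\le f\le L$ and $f=0$ on $[L,\infty)$. Put
$$V_0(y)=nV(y/n),\qquad V_1=V_0+f,\qquad E_i(\mu)=D(\mu)+\int V_i\,\mu,$$
and let $\mu_0(y)=\nu_0(y/n)$ and $\mu_1(y)=\nu_\kappa(y/n)$. Both have mass $n$. By scaling and minimality,
\begin{equation}\label{sandwich}
n^2J_{\tau,\alpha}(x)=E_1(\mu_1)-E_0(\mu_0),\qquad \int f\mu_1\le n^2J_{\tau,\alpha}(x)\le\int f\mu_0 .
\end{equation}
Let $\eta_i=V_i+2U^{\mu_i}-\mathrm{const}$ be the rescaled functions of Lemma \ref{equilibrium}. Their signs give
\begin{equation}\label{VI}
\int\eta_i\,(\one_B-\mu_i)\ge0\qquad\text{for every finite }B\subset\NN,\text{ of any cardinality.}
\end{equation}

We first show that the displaced mass does not travel far.

\begin{lem}\label{displacement}
Let $\delta=\mu_1-\mu_0$, and write $u=\eta_1-\eta_0-f=2U^\delta+c_*$. Then $|c_*|\le L$ and
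$$\int\log(t+2)\,|\delta(t)|\,dt\le CL\log L .$$
\end{lem}

\begin{proof}
If $\delta=0$, evaluate $u$ at a point where $\eta_0=\eta_1=0$. Suppose now that $\delta\ne0$. The function $u=2U^\delta+c_*$ is continuous on the Riemann sphere and harmonic near $\infty$, where it equals $c_*$.

Where $\delta>0$ we have $\mu_1>0$ and $\mu_0<1$. There $\eta_1\le0\le\eta_0$, so $u\le0$. Since $u$ is subharmonic off the support of $\delta_+$, the maximum principle gives $u\le0$ everywhere. In the same way $u\ge-f$ where $\delta<0$, and hence $u\ge-L$ everywhere. Thus $|c_*|\le L$ and $|U^\delta(0)|\le L/2$.

Let $y>L$ be a Lebesgue point with $\delta(y)<0$. Then $u(y)=0$, and as $\epsilon\downarrow0$,
$$u(y+i\epsilon)=-\int\log\Big(1+\frac{\epsilon^2}{(y-t)^2}\Big)\delta(t)\,dt=-2\pi\epsilon\,\delta(y)+o(\epsilon)>0 .$$
This is impossible, so $\delta\ge0$ almost everywhere on $(L,\infty)$. Since $|\delta|\le1$,
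$$\int_L^\infty\log t\ |\delta(t)|\,dt=-U^\delta(0)-\int_0^L\log t\ \delta(t)\,dt\le CL\log L,$$
and the claim follows.
\end{proof}

\begin{lem}\label{rounding}
For each $i\in\{0,1\}$ there is a finite set $B_0\subset\NN$ such that $g=\one_{B_0}-\mu_i$ satisfies $\eta_ig=0$ almost everywhere and, for all $y\ge0$,
$$\Big|\int_0^yg\Big|\le4,\qquad |U^g(y)-U^g(0)|\le C\log(y+2).$$
\end{lem}

\begin{proof}
Let $a,b,p,q$ be the parameters belonging to $\mu_i$. Start with the set of $\ell$ such that $\lfloor\int_0^{\ell+1}\mu_i\rfloor>\lfloor\int_0^\ell\mu_i\rfloor$. It contains all cells on which $\mu_i\equiv1$ and no cell on which $\mu_i\equiv0$, and $|\int_0^yg|\le2$.

Now alter at most two cells. If $nb$ is interior to a cell, exclude that cell. If $na$ is interior to a cell, include it when $p>q$ and exclude it otherwise. These rules do not conflict, because $p>q$ implies $na<n<nb$. After the change, $g$ vanishes outside $[na,nb]$, which proves the first two assertions.

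For the third, replace $\log|t|$ by $h(t)=\log(|t|\vee1)$ in the potential. This costs $O(1)$, since $|g|\le1$. The function $t\mapsto h(t-y)-h(t)$ tends to zero at infinity and has total variation $O(\log(y+2))$ on $[0,\infty)$. Integrate by parts.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

\emph{Step 1: reduction to energies.} Stirling's formula gives $\log m!=\int_m^{m+1}(y\log y-y)\,dy+O(1)$ for $m\ge0$. So a constant multiple $\omega_0$ of the weight in \eqref{meixner} satisfies $\log\omega_0(\ell)=-\bar V_0(\ell)+O(1)$. Set $\omega_1=\omega_0e^{-\bar f}$ and $I=\{0,\dots,L-1\}$.

Lemma \ref{gamma} gives $\prod_{\ell\ge L}\pi_\ell\ge e^{-k}$, and at most $L$ points of $\mathcal L$ lie in $I$. Thus \eqref{product} and Lemma \ref{gamma} yield
$$\log\PP(X_{(1)}\ge x)=\log(Z_1/Z_0)+O(L\log L).$$
It is therefore enough to prove, for both $(i,j)=(0,1)$ and $(i,j)=(1,0)$, that
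\begin{equation}\label{goal}
\log(Z_j/Z_i)\le-\big(E_j(\mu_j)-E_i(\mu_i)\big)+CL\log L .
\end{equation}
For $\ell\ne m$, the average of $\log|y-t|$ over the cells of $\ell$ and $m$ is $\log|\ell-m|+O(|\ell-m|^{-2})$. For $\ell=m$ it is $-3/2$. The errors are summable in $m$, so for finite sets $B,B'$,
\begin{equation}\label{smear}
\log\frac{W_j(B)}{W_i(B')}=-\big(E_j(\one_B)-E_i(\one_{B'})\big)+O(|B\triangle B'|).
\end{equation}

\emph{Step 2: freezing the distant particles.} Let $B_0$ and $g$ be given by Lemma \ref{rounding} for $\mu_i$. Let $N\ge4$ be an absolute integer, chosen in Step 3. Put $I'=I\cap B_0$ if $i=0$, and $I'=I\setminus B_0$ if $i=1$.

Suppose first that $|I'|<N$. If $i=0$, then $\int_0^L\mu_0\le N+4$, so $n^2J_{\tau,\alpha}(x)\le(N+4)L$ by \eqref{sandwich}, while $Z_1\le Z_0$. If $i=1$, then $\int_0^L(1-\mu_1)\le N+4$, so
$$\log(Z_0/Z_1)\le\int f\le n^2J_{\tau,\alpha}(x)+(N+4)L .$$
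In both cases \eqref{goal} holds.

Suppose now that $|I'|\ge N$. Let $A$ consist of $N$ sites of $I'$ at which $\bar\eta_1$ is largest if $i=0$, and at which $\bar\eta_0$ is smallest if $i=1$. Put $B_*=B_0\triangle A$. Then $|B_*|\le n$ if $i=0$, and $|B_*|\ge n$ if $i=1$. Let $\mathcal B$ be the family of sets $B$ with $|B|=|B_*|$ and
$$B\supset B_0\setminus I\quad\text{if }i=0,\qquad\qquad B\subset B_0\cup I\quad\text{if }i=1 .$$
Since $B_*\in\mathcal B$, Lemma \ref{monotone} gives
\begin{equation}\label{frozen}
\frac{Z_j}{Z_i}\le\sum_{B\in\mathcal B}\frac{W_j(B)}{W_i(B_*)} .
\end{equation}
For $B\in\mathcal B$ we have $B_*\setminus B\subset I$ if $i=0$, and $B\setminus B_*\subset I$ if $i=1$. In particular $|B\triangle B_*|\le2L$.

\emph{Step 3: the energy of one configuration.} Fix $B\in\mathcal B$, and put
$$\chi=\one_B-\one_{B_*},\qquad d=\mu_j-\mu_i,\qquad \Sigma(B)=\sum_{\ell\in B\triangle B_*}\log(\ell+2).$$
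Both $\chi$ and $d$ have integral zero, and $V_j+2U^{\mu_i}=\eta_j-2U^d+\mathrm{const}$. Expanding the quadratic form gives
\begin{equation}\label{expand}
\begin{aligned}
E_j(\one_B)-E_i(\one_{B_*})={}&\int(V_j-V_i)\one_{B_*}+\big(D(\chi)-2D(d,\chi)\big)\\
&+\int\eta_j\chi+2D(\one_{B_*}-\mu_i,\chi).
\end{aligned}
\end{equation}
The first term is at least $\int(V_j-V_i)(\mu_i+g)-NL$. The second is at least $-D(d)$, because $D(\chi-d)\ge0$.

For the third term, choose $A'\subset I'$ with $|A'|=N$, such that $A'\subset B_0\setminus B$ if $i=0$ and $A'\subset B\setminus B_0$ if $i=1$. The cardinality of $B$ makes this possible. By the choice of $A$ and by \eqref{VI},
$$\int\eta_j\chi\ge\int\eta_j(\one_{B\triangle A'}-\one_{B_0})\ge\int\eta_j(\mu_j-\one_{B_0})=\int\eta_j(d-g).$$
On the other hand, $E_j(\mu_j)-E_i(\mu_i)=\int(V_j-V_i)\mu_i-D(d)+\int\eta_jd$. So the first three terms of \eqref{expand} sum to at least
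$$E_j(\mu_j)-E_i(\mu_i)+\int(V_j-V_i-\eta_j)\,g-NL .$$
As $\eta_ig=0$, the last integral equals $\pm\int ug$, with $u$ from Lemma \ref{displacement}. Lemmas \ref{displacement} and \ref{rounding} give
$$\Big|\int ug\Big|\le4|c_*|+2\Big|\int\big(U^g-U^g(0)\big)\delta\Big|\le CL\log L .$$

In the fourth term, $\one_{B_*}-\mu_i=g\mp\one_A$, with the upper sign when $i=0$. Since $\int\chi=0$, Lemma \ref{rounding} gives $|2D(g,\chi)|\le C_1\Sigma(B)$, where $C_1$ is absolute and independent of $N$. For $m\in I$, the average of $\log|y-t|$ over the cells of $\ell$ and $m$ is $\log(\ell+2)+O(\log L)$. Outside the cells of $I$, the function $\chi$ is nonnegative if $i=0$ and nonpositive if $i=1$. Hence in both cases
$$\mp2D(\one_A,\chi)=2N\,\Sigma(B)+O(NL\log L).$$
Choose $N\ge4$ with $2N\ge C_1+2$. Combining these bounds with \eqref{smear}, we obtain
$$\log\frac{W_j(B)}{W_i(B_*)}\le-\big(E_j(\mu_j)-E_i(\mu_i)\big)-2\Sigma(B)+CL\log L .$$

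\emph{Step 4: summation.} The set $B\triangle B_*$ determines $B$, so
$$\sum_{B\in\mathcal B}e^{-2\Sigma(B)}\le\prod_{\ell\ge0}\big(1+(\ell+2)^{-2}\big)\le e .$$
Together with \eqref{frozen}, this proves \eqref{goal} and hence \eqref{uniform}.

For the last assertion of the theorem, $k/n$ is bounded. The function $V+f_\kappa$ is jointly continuous in $(y,\alpha,\kappa)$, and the supports of the minimizers are locally bounded by Lemma \ref{equilibrium}. Therefore $J_{\tau,\alpha}(x)$ is continuous in $\alpha\ge0$, and the limit follows. \qed

\subsection{Proof of Theorem \ref{explicit}}
Write $J(\kappa)$ for the rate as a function of $\kappa$. Apart from \eqref{Jint}, part (1) follows from Lemma \ref{equilibrium} and \eqref{convex}. Minimality gives $J(\kappa')-J(\kappa)\le\int(f_{\kappa'}-f_\kappa)\nu_\kappa$ for all $\kappa,\kappa'$. Also
$$\partial_\kappa f_\kappa(y)=\Big(\frac1\kappa+\frac1{\kappa+\alpha}\Big)(\kappa-y)_+\in[0,2].$$
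So $J$ is Lipschitz, and $J'(\kappa)=\int\partial_\kappa f_\kappa\,\nu_\kappa$ wherever it is differentiable. This is \eqref{Jint}.

We shall use the Fourier expansion
\begin{equation}\label{fourier}
\log y(\theta)=2\log(p\vee q)+2\sum_{m\ge1}\frac{(-1)^{m-1}}m\Big(\frac{p\wedge q}{p\vee q}\Big)^m\cos m\theta .
\end{equation}
It also applies to $y(\theta)+\alpha$, with $(p,q)$ replaced by the numbers $\tilde p\ge\tilde q>0$ defined by
$$\tilde p\tilde q=pq,\qquad \tilde p^2+\tilde q^2=p^2+q^2+\alpha .$$
For $\kappa=0$, the system \eqref{pq} then reads $q=\tau\tilde p$ and $p^2-\tilde q^2=1$. Its solution is
\begin{equation}\label{p0}
p_0=(1-\tau^2)^{-1/2},\qquad q_0=\tau\sqrt\gamma\,p_0,\qquad \tilde p_0=\sqrt\gamma\,p_0,\qquad \tilde q_0=\tau p_0 .
\end{equation}
Thus $p_0>q_0$ exactly when $\tau<\tau_c$, and \eqref{moment} gives $\int y\nu_0=\frac12+q_0^2$.

Let $a_0=(p_0-q_0)^2$. Since $a_0+\alpha=(\tilde p_0-\tilde q_0)^2$, the condition $x\le x_0$ means $\kappa\le a_0$. In that case $(p_0,q_0)$ still solves \eqref{pq} and $\nu_\kappa=\nu_0$. Hence $J=\one_{\tau<\tau_c}\int_0^\kappa f_\kappa$, which is the stated expression. In general,
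$$J=\cE_0(\nu_\kappa)-\cE_0(\nu_0)+\int f_\kappa\nu_\kappa .$$
This vanishes only if $\nu_\kappa=\nu_0$ and $\int f_\kappa\nu_0=0$, which is impossible for $\kappa>a_0$. Part (2) follows.

For (3), take $p\ge q$ with $p^2+q^2=1$ and $pq=t$ if $t\le\frac12$. Take $p^2=\frac12$ and $q^2=t$ otherwise. The hypothesis says that $b\le\kappa$. So $r\equiv\rho$ on $[a,b]$, and \eqref{pq} holds. By \eqref{moment}, $\int y\nu_\kappa=\frac12+\frac12tF'(t)$.

The hypothesis persists when $\tau$ decreases with $\kappa$ and $\alpha$ fixed. Differentiating the two minima as above, now in $\log\tau$, we get
$$\tau\,\partial_\tau J=2\int y\,(\nu_0-\nu_\kappa)\,dy=\frac{2\gamma\tau^2}{1-\tau^2}-tF'(t).$$
As $\tau\downarrow0$, both densities tend to $\one_{[0,1]}$, so $J\to\int_0^1f_\kappa$ by \eqref{sandwich}. Integration in $\tau$ proves (3). \qed

\section{The case $\tau\to\tau_c$}

For $0<|m|<1$, differentiation gives
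\begin{equation}\label{Lambda}
\Lambda'(m)=1+\frac2\pi\operatorname{sgn}(m)\arccos|m|,\qquad m\Lambda'(m)-\Lambda(m)=\frac2\pi\sqrt{1-m^2}.
\end{equation}
In particular $\Lambda'(m)+\Lambda'(-m)=2$. Define
$$S(s)=\frac4{3\pi}\int_s^\infty\big(1-\lambda(t)^2\big)_+^{3/2}\,dt .$$
Then $S=0$ on $[1,\infty)$, and the substitution $t=\Lambda(m)$ shows that $S=1/2$ on $(-\infty,-1]$.

\begin{lem}\label{thetalemma}
We have $\Theta(s)=\int_0^1\xi\,S(s/\sqrt\xi)\,d\xi$. Moreover $\Theta=1/4$ on $(-\infty,-1]$, and \eqref{constant} and Remark \ref{transitions} hold.
\end{lem}

\begin{proof}
On $(-1,1)$ the product $\lambda\lambda'=\lambda/\Lambda'(\lambda)$ is bounded. At $\Lambda(0)=-2/\pi$ its left limit is $-\pi/2$ and its right limit is $0$. So $S'$ and $M(t)=2(\lambda(t)^2-t^2)$ are Lipschitz, and they vanish for $|t|\ge1$. For almost every $t\in(-1,1)$, \eqref{Lambda} gives
$$M(t)-\frac t2M'(t)=2\lambda\lambda'\big(\lambda\Lambda'(\lambda)-\Lambda(\lambda)\big)=\frac4\pi\lambda\lambda'\sqrt{1-\lambda^2}=S''(t).$$
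The second derivative of $\int_0^1\xi S(s/\sqrt\xi)\,d\xi$ is therefore
$$\int_0^1S''(s/\sqrt\xi)\,d\xi=\int_0^1\frac{d}{d\xi}\Big[\xi M(s/\sqrt\xi)\Big]d\xi=M(s)=\Theta''(s).$$
Both functions vanish for $s\ge1$, so they agree. The value $1/4$ follows.

The function $\lambda$ is analytic away from $\pm1$ and $-2/\pi$. The identity $\Theta'''=4\lambda\lambda'-4s$ gives the jump $2\pi$. As $|s|\uparrow1$ we have $\lambda(s)-s\sim\frac2{3\pi}(2(1-|s|))^{3/2}$, so
$$\Theta''(s)\sim\operatorname{sgn}(s)\,\frac{16\sqrt2}{3\pi}\,(1-|s|)^{3/2}.$$
Two integrations complete the proof of Remark \ref{transitions}.

Finally, $\lambda(0)=\cos\omega_0$, where $\tan\omega_0=\omega_0+\pi/2=u_*$. Hence
$$\Theta(0)=\frac{S(0)}2=\frac4{3\pi^2}\int_0^{\omega_0}\Big(\omega+\frac\pi2\Big)\sin^4\omega\,d\omega .$$
With $u=\omega+\pi/2$, a primitive of $\frac83u\sin^4\omega$ is
$$\tfrac12u^2-u\sin\omega\cos\omega\,\big(1+\tfrac23\sin^2\omega\big)+\tfrac12\sin^2\omega+\tfrac16\sin^4\omega,$$
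and \eqref{constant} follows.
\end{proof}

By \eqref{p0}, $\sigma_n/\sqrt k=(q_0-p_0)/\sqrt\kappa$. The following lemma is deterministic and does not require $k\to\infty$.

\begin{lem}\label{scaling}
If $\alpha\to\alpha_*\in(0,\infty)$, $\kappa\to0$ and $(q_0-p_0)/\sqrt\kappa\to s\in[-\infty,\infty]$, then $J/\kappa^2\to\Theta(s)$.
\end{lem}

\begin{proof}
For $s=\pm\infty$ this follows from Theorem \ref{explicit}(2). Let $s$ be finite. Then $\tau\sqrt\gamma=1+O(\sqrt\kappa)$.

\emph{The endpoints.} Put $\psi=f_\kappa'/2\le0$, so that $\log r=\frac12\log(y(y+\alpha))-\psi$. Let $\epsilon=-\langle\psi\rangle$ and $\epsilon'=\langle\psi\cos\theta\rangle$. Both vanish if $a\ge\kappa$.

Since $r$ is nondecreasing, $\langle\cos\theta\log r\rangle\ge0$, and \eqref{pq} gives $2p^2\ge1$. If $a<\kappa$, then $|p-q|<\sqrt\kappa$ and so $b\ge1$ eventually. In this case
\begin{equation}\label{eps}
\epsilon=\frac1\pi\int_a^\kappa\frac{|\psi(y)|\,dy}{\sqrt{(y-a)(b-y)}}=O(\sqrt\kappa),\qquad \epsilon'=(1+o(1))\,\epsilon .
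\end{equation}
Put $\tau'=\tau e^\epsilon$ and $\beta=1-2pq\epsilon'\le1$. By \eqref{fourier}, the system \eqref{pq} becomes $q=\tau'\tilde p$ and $p^2-\tilde q^2=\beta$. Then $\tilde q=\tau'p$ and $\tilde p^2-q^2=\beta+\alpha$, whence
$$p=\sqrt{\frac{\beta}{1-\tau'^2}},\qquad q=\tau'\sqrt{\frac{\beta+\alpha}{1-\tau'^2}} .$$
So $p$ and $q$ are bounded, $\beta=1+O(\sqrt\kappa)$, and both $p^2$ and $q^2$ equal $\gamma/\alpha+o(1)$. A first order expansion gives
$$\tau'\sqrt{\beta+\alpha}-\sqrt\beta=\tau\sqrt\gamma-1+\epsilon+\frac\alpha\gamma\,pq\,\epsilon'+o(\sqrt\kappa)=\tau\sqrt\gamma-1+2\epsilon+o(\sqrt\kappa).$$
Since $\sqrt b=2p+o(1)$, we obtain $q-p=q_0-p_0+\sqrt b\,\epsilon+o(\sqrt\kappa)$.

Let $m=(q-p)/\sqrt\kappa$, so that $a=\kappa m^2$. If $|m|<1$, then \eqref{eps} gives
$$\frac{\sqrt b\,\epsilon}{\sqrt\kappa}=\frac1{2\pi}\int_{m^2}^1\frac{\log(1/Y)}{\sqrt{Y-m^2}}\,dY+o(1)=m-\Lambda(m)+o(1).$$
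If $|m|\ge1$, then $\epsilon=0=m-\Lambda(m)$. In either case $\Lambda(m)\to s$, that is,
$$(q-p)/\sqrt\kappa\to\lambda:=\lambda(s).$$

\emph{The density.} We claim that, for $0<Y<1$ with $Y\ne\lambda^2$,
\begin{equation}\label{limitdensity}
\nu_\kappa(\kappa Y)\to\frac1\pi\int_\lambda^\infty\frac{\one_{m^2<Y}}{\sqrt{Y-m^2}}\,\Lambda'(m)\,dm .
\end{equation}
If $Y<\lambda^2$, both sides eventually equal $\one_{\lambda<0}$. Let $Y>\lambda^2$ and $y=\kappa Y$. In the integral in \eqref{nu}, substitute $t=a+(y-a)\xi$. The ratio $T(t)/T(y)$ lies on the same side of $1$ as $\sqrt\xi$, and farther from $1$. Also $0\le\varphi'(t)\le1/t$. The new integrand is thus dominated by the integrable function $\xi^{-1}\log|(\sqrt\xi+1)/(\sqrt\xi-1)|$.

Now $\kappa\varphi'(\kappa Z)\to(1+\one_{Z<1})/(2Z)$, and the logarithm in \eqref{nu}, at $t=\kappa Z$, tends to
$$\log\left|\frac{\sqrt{Z-\lambda^2}+\sqrt{Y-\lambda^2}}{\sqrt{Z-\lambda^2}-\sqrt{Y-\lambda^2}}\right|=\int_{|\lambda|}^{\sqrt{Y\wedge Z}}\frac{2m\,dm}{\sqrt{(Z-m^2)(Y-m^2)}} .$$
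For $0<m<1$,
$$\int_{m^2}^\infty\frac{1+\one_{Z<1}}{2Z}\,\frac{2m\,dZ}{\sqrt{Z-m^2}}=\pi+2\arccos m=\pi\Lambda'(m).$$
So the first term of \eqref{nu} tends to the part $m>|\lambda|$ of the integral in \eqref{limitdensity}. The second term tends to $\one_{\lambda<0}\,\frac2\pi\arcsin(|\lambda|/\sqrt Y)$. This is the part $\lambda<m<|\lambda|$, because $\Lambda'(m)+\Lambda'(-m)=2$. The claim is proved.

\emph{The rate.} Integrating \eqref{limitdensity} against $1-Y$ gives
$$\kappa^{-2}\int_0^\kappa(\kappa-y)\,\nu_\kappa(y)\,dy\to S(s).$$
Apply this with $\xi\kappa$ in place of $\kappa$, which replaces $s$ by $s/\sqrt\xi$. By \eqref{Jint} and bounded convergence, $J/\kappa^2\to\int_0^1\xi S(s/\sqrt\xi)\,d\xi=\Theta(s)$.
\end{proof}

\subsection{Proof of Theorem \ref{critical}}
Since $n^2J=k^2J/\kappa^2$, part (1) follows from Theorem \ref{main} and Lemma \ref{scaling}.

In part (2), $\tau-\tau_c\to0$, and the threshold $x=(\alpha/\gamma)^{3/2}R/\sqrt n$ corresponds to $k\to R^2$. We use the Jacobi matrix method of Borodin and Olshanski \cite{BO}, which leads to their discrete Hermite ensemble.

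The set $\mathcal L$ is determinantal. Its kernel $\Pi_n$ is the projection in $\ell^2(\NN)$ onto the first $n$ members of the orthonormal basis of Meixner functions \cite{Joh}. Let $\mathsf M_n$ be the symmetric tridiagonal matrix with
$$\mathsf M_n(\ell,\ell+1)=\sqrt{\frac{(\ell+1)(\ell+v+1)}{v+1}},\qquad \mathsf M_n(\ell,\ell)=-\frac{(1+\tau^2)\,\ell}{\tau\sqrt{v+1}} .$$
The Meixner difference equation \cite[Section 9.10]{KLS} says that the function of degree $j$ is an eigenvector of $\mathsf M_n$ with eigenvalue
$$\vartheta_j=\frac{\tau^2(v+1)-j(1-\tau^2)}{\tau\sqrt{v+1}} .$$
Thus $\Pi_n=\one_{(0,\infty)}(\mathsf M_n-\vartheta_n)$, and $\sigma_n\to\sigma$ gives $\vartheta_n\to2\sigma$.

On finitely supported vectors, $\mathsf M_n$ converges to the Hermite Jacobi matrix $\mathsf M$, which has zero diagonal and $\mathsf M(\ell,\ell+1)=\sqrt{\ell+1}$. These vectors form a core for $\mathsf M$, so the convergence holds in the strong resolvent sense. Since $\mathsf M$ has no eigenvalues, $\Pi_n\to\Pi:=\one_{(2\sigma,\infty)}(\mathsf M)$ strongly.

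By the law of large numbers for $\Gamma'_{\ell+v+1}$, we have $1-\pi_\ell\to d_\ell:=\PP(\Gamma_{\ell+1}<R^2)$. By Lemma \ref{gamma}, this convergence holds in $\ell^1$. Continuity of Fredholm determinants in trace norm, applied to \eqref{product}, gives
\begin{equation}\label{fredholm}
\PP(X_{(1)}\ge x)=\det\big(1-\Pi_n\operatorname{diag}(1-\pi_\ell)\big)\to\det\big(1-\Pi\operatorname{diag}(d_\ell)\big).
\end{equation}

It remains to identify the limit. Embed $\ell^2(\NN)$ in $L^2(\mathbb C)$ through the orthonormal functions $z^\ell e^{-|z|^2/2}/\sqrt{\pi\ell!}$. The compression of $\one_{|z|<R}$ to their span is $\operatorname{diag}(d_\ell)$. By the generating function $e^{zt-z^2/2}$ of the Hermite polynomials, $\Pi$ acquires the kernel
$$
\frac{e^{-(|z|^2+|w|^2)/2}}\pi\int_{2\sigma}^\infty e^{(z+\bar w)t-(z^2+\bar w^2+t^2)/2}\frac{dt}{\sqrt{2\pi}}
=\frac{e^{z\bar w-(|z|^2+|w|^2)/2}}{2\pi}\operatorname{erfc}\Big(\frac{2\sigma-z-\bar w}{\sqrt2}\Big).
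$$
The map $z\mapsto\sigma-z$ turns this into the Ginibre edge kernel, up to conjugation by a unimodular function. So the limit in \eqref{fredholm} is $H(\sigma,R)$. \qed

\subsection{Proof of Theorem \ref{edge}}
Take $v=n$. For large $n$ choose $\tau$ with $\sigma_n=\sigma$, and take $x$ as in the preceding proof. Then $k\to R^2$ and $\PP(X_{(1)}\ge x)\to H(\sigma,R)$. By Lemma \ref{scaling}, $n^2J_{\tau,\alpha}(x)\to R^4\Theta(\sigma/R)$. Let $n\to\infty$ in \eqref{uniform}. \qed

\section{Appendix}

\begin{proof}[\bf Proof of Lemma \ref{equilibrium}]
We use the following facts: $(V+f_\kappa)'=2\varphi$; the functions $r$ and $\varphi$ are nondecreasing; $\varphi'(y)\le1/y$; and $y\le r(y)\le y+\kappa+\alpha$. Let $\varphi_m=\langle\varphi\cos m\theta\rangle$. By \eqref{fourier}, the differences between the two sides of the equations \eqref{pq} are
$$F_1=\varphi_0-\log_+(p/q),\qquad F_2=2pq\,\varphi_1+(p^2-q^2)_+-1 .$$
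They are continuous in $(p,q)$.

\emph{Existence.} Consider the rectangle $\frac12\le p\le\sqrt{q_1^2+2}$, $\ \tau/4\le q\le q_1$. Monotonicity gives $\langle\cos\theta\log r\rangle\ge0$ and $\varphi_1\ge0$. Hence $F_2\le2p^2-1<0$ on the side $p=\frac12$, and $F_2\ge1$ on the opposite side. The bounds on $r$ and \eqref{fourier} give
$$2\log(p\vee q)\le\langle\log r\rangle\le2\log\big((p\vee q)+\sqrt{\kappa+\alpha}\big).$$
Hence $F_1\le-\log2$ on the side $q=\tau/4$. On the opposite side, $F_1\ge-\log\tau-o(1)$ as $q_1\to\infty$, locally uniformly in $(\alpha,\kappa)$. For large $q_1$, the Poincar\'e--Miranda theorem gives a common zero of $F_1$ and $F_2$ in the rectangle.

\emph{The constraints.} Fix a solution, and write $\nu=\nu_\kappa$. Let $\tilde\varphi(\theta)=2\sum_{m\ge1}\varphi_m\sin m\theta$ be the conjugate function of $\varphi(y(\theta))$. Note that $T(y(\theta))=\cot(\theta/2)$. For $0<\theta<\pi$, the conjugate function of $-\one_{y(\theta)<t}$ is
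$$\frac1\pi\log\left|\frac{T(t)+T(y(\theta))}{T(t)-T(y(\theta))}\right|>0 .$$
We have $\varphi(y(\theta))=\varphi(b)-\int_a^b\varphi'(t)\one_{y(\theta)<t}\,dt$, with convergence in $L^2(d\theta)$ even if $a=0$. So the first term of \eqref{nu} is $\tilde\varphi/\pi$. Using $0\le\varphi'\le1/t$ and \eqref{fourier}, we get
$$0\le\tilde\varphi(\theta)\le2\arg\big((p\vee q)+(p\wedge q)e^{i\theta}\big)\le\theta .$$
If $p>q$, the second term of \eqref{nu} is $\big(\theta-2\arg(p+qe^{i\theta})\big)/\pi>0$. If $p\le q$, then $F_2=0$ forces $\varphi$ to be nonconstant on $(a,b)$, so $\tilde\varphi>0$. In both cases $0<\nu(y(\theta))\le\theta/\pi<1$.

\emph{The Stieltjes transform.} For $\operatorname{Im}z>0$, write $z=p^2+q^2+pq(w+1/w)$ with $|w|>1$ and $\operatorname{Im}w>0$. Put
$$G(z)=\varphi_0+2\sum_{m\ge1}\varphi_mw^{-m}+\one_{p>q}\log\frac{p+qw}{q+pw},$$
with the principal logarithm. The imaginary part of the series is the Poisson extension of the bounded odd function $-\tilde\varphi$. For $p>q$, the imaginary part of the logarithm lies in $(-\pi,0)$. Its boundary value is $2\arg(p+qe^{i\theta})-\theta$ at $w=e^{i\theta}$. It is $-\pi$ for $-p/q<w<-1$, that is, for $0<z<a$, and it is $0$ on the rest of the boundary.

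Thus $\operatorname{Im}G$ is bounded and has boundary values $-\pi\nu$ almost everywhere. Also $G(\infty)=F_1=0$. Hence
$$G(z)=\int\frac{\nu(t)}{z-t}\,dt .$$
At infinity, $1/w=pq/z+pq(p^2+q^2)/z^2+O(z^{-3})$. The coefficient of $1/z$ in $G$ gives $\int\nu=F_2+1=1$. The coefficient of $1/z^2$ gives
$$\int y\,\nu=p^2+q^2+2p^2q^2\varphi_2-\tfrac12(p^4-q^4)_+,$$
which is \eqref{moment} by \eqref{fourier}.

\emph{The signs of $\eta$.} The function $\eta$ is locally absolutely continuous, and almost everywhere
$$\eta'(y)=2\varphi(y)-2\operatorname{Re}G(y+i0).$$
This vanishes on $(a,b)$, because $|p+qw|=|q+pw|$ when $|w|=1$. Choose the constant so that $\eta=0$ on $[a,b]$. Let $\mathcal P[h](w)$ denote the Poisson extension of $h(y(\theta))$ to $|w|>1$. It is an average of values of $h$ on $[a,b]$.

If $y>b$, then $w>1$ and $\operatorname{Re}G\le\mathcal P[\varphi]\le\varphi(y)$. So $\eta'\ge0$ and $\eta\ge0$ there.

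If $0<y<a$ and $p<q$, then $\operatorname{Re}G=\mathcal P[\varphi]\ge\varphi(y)$. So $\eta'\le0$ and $\eta\ge0$ there.

If $0<y<a$ and $p>q$, we use $\mathcal P[\log y]=2\log|p+q/w|$ and $y=(p+qw)(p+q/w)$. They give
$$\operatorname{Re}G(y+i0)=\log y-\log|w|-\log\tau-\mathcal P[\log r]\le\log y-\log\tau-\log r(y)=\varphi(y).$$
So $\eta'\ge0$ and $\eta\le0$ there. This completes the proof.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AR} K. Adhikari and N. K. Reddy, Hole probabilities for finite and infinite Ginibre ensembles, \emph{Int. Math. Res. Not.} (2017), 6694--6730.

\bibitem{AB} G. Akemann and M. Bender, Interpolation between Airy and Poisson statistics for unitary chiral non-Hermitian random matrix ensembles, \emph{J. Math. Phys.} \textbf{51} (2010), 103524.

\bibitem{ABK} G. Akemann, S.-S. Byun and N.-G. Kang, A non-Hermitian generalisation of the Marchenko--Pastur distribution: from the circular law to multi-criticality, \emph{Ann. Henri Poincar\'e} \textbf{22} (2021), 1035--1068.

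\bibitem{APS} G. Akemann, M. J. Phillips and L. Shifrin, Gap probabilities in non-Hermitian random matrix theory, \emph{J. Math. Phys.} \textbf{50} (2009), 063504.

\bibitem{BO} A. Borodin and G. Olshanski, The ASEP and determinantal point processes, \emph{Comm. Math. Phys.} \textbf{353} (2017), 853--903.

\bibitem{BN} S.-S. Byun and K. Noda, Scaling limits of complex and symplectic non-Hermitian Wishart ensembles, arXiv:2402.18257.

\bibitem{CJQ} S. Chang, T. Jiang and Y. Qi, Eigenvalues of large chiral non-Hermitian random matrices, \emph{J. Math. Phys.} \textbf{61} (2020), 013508.

\bibitem{Cha} C. Charlier, Hole probabilities and balayage of measures for planar Coulomb gases, arXiv:2311.15285.

\bibitem{CES} G. Cipolloni, L. Erd\H{o}s and D. Schr\"oder, Edge universality for non-Hermitian random matrices, \emph{Probab. Theory Related Fields} \textbf{179} (2021), 1--28.

\bibitem{DS} P. D. Dragnev and E. B. Saff, Constrained energy problems with applications to orthogonal polynomials of a discrete variable, \emph{J. Anal. Math.} \textbf{72} (1997), 223--259.

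\bibitem{For} P. J. Forrester, Some statistical properties of the eigenvalues of complex random matrices, \emph{Phys. Lett. A} \textbf{169} (1992), 21--24.

\bibitem{FH} P. J. Forrester and G. Honner, Exact statistical properties of the zeros of complex random polynomials, \emph{J. Phys. A} \textbf{32} (1999), 2961--2981.

\bibitem{GHS} R. Grobe, F. Haake and H.-J. Sommers, Quantum distinction of regular and chaotic dissipative motion, \emph{Phys. Rev. Lett.} \textbf{61} (1988), 1899--1902.

\bibitem{GW} D. J. Gross and E. Witten, Possible third-order phase transition in the large-$N$ lattice gauge theory, \emph{Phys. Rev. D} \textbf{21} (1980), 446--453.

\bibitem{HW} H. Hedenmalm and A. Wennman, Planar orthogonal polynomials and boundary universality in the random normal matrix model, \emph{Acta Math.} \textbf{227} (2021), 309--406.

\bibitem{Joh} K. Johansson, Shape fluctuations and random matrices, \emph{Comm. Math. Phys.} \textbf{209} (2000), 437--476.

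\bibitem{KLS} R. Koekoek, P. A. Lesky and R. F. Swarttouw, \emph{Hypergeometric Orthogonal Polynomials and Their $q$-Analogues}, Springer, Berlin, 2010.

\bibitem{Kostlan} E. Kostlan, On the spectra of Gaussian matrices, \emph{Linear Algebra Appl.} \textbf{162--164} (1992), 385--388.

\bibitem{Lyons} R. Lyons, Determinantal probability measures, \emph{Publ. Math. Inst. Hautes \'Etudes Sci.} \textbf{98} (2003), 167--212.

\bibitem{MM} Y. Ma and X. Meng, Deviation probabilities and sharp Berry--Esseen bound for rightmost eigenvalue of large non-Hermitian chiral random matrices, arXiv:2601.09204.

\bibitem{MW} Y. Ma and S. Wang, Deviation and moderate deviation for extremal eigenvalues of large chiral non-Hermitian random matrices, arXiv preprint, September 2024.

\bibitem{OS} A. Yu. Orlov and T. Shiota, Schur function expansion for normal matrix model and associated discrete matrix models, \emph{Phys. Lett. A} \textbf{343} (2005), 384--396.

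\bibitem{Osborn} J. C. Osborn, Universal results from an alternate random matrix model for QCD with a baryon chemical potential, \emph{Phys. Rev. Lett.} \textbf{93} (2004), 222001.

\bibitem{Rak} E. A. Rakhmanov, Equilibrium measure and the distribution of zeros of the extremal polynomials of a discrete variable, \emph{Sb. Math.} \textbf{187} (1996), 1213--1228.

\bibitem{ST} E. B. Saff and V. Totik, \emph{Logarithmic Potentials with External Fields}, Springer, Berlin, 1997.

\bibitem{Wadia} S. R. Wadia, $N=\infty$ phase transition in a class of exactly soluble model lattice gauge theories, \emph{Phys. Lett. B} \textbf{93} (1980), 403--410.

\bibitem{H1} \emph{What is the probability that all eigenvalues of a Ginibre matrix lie in a half-plane, and how are they distributed?}, arXiv:2612.26139.

\bibitem{H2} \emph{Elliptic Ginibre ensembles under half-plane and index constraints}, arXiv:2612.41464.

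\bibitem{H3} \emph{Strip confinement probabilities and equilibrium measures for elliptic Ginibre ensembles}, arXiv:2612.49298.

\end{thebibliography}
\end{document}
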